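# RIGID SELF-PREDICTION: RECOVERING THE STATE AMONG ARBITRARY INDEPENDENT DISTRACTORS UNDER SMOOTH ADDITIVE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A self-predictive world model should keep what a plan can move and discard the rest. Contingent self-prediction pursues this by whitening a prediction residual. We show that a static background can defeat that constraint, and we study a stronger one: the prediction error must be *independent of the history*.

Consider a square-integrable state in $\mathbb R^d$ with arbitrary nonlinear dynamics and unknown additive noise, observed injectively together with an independent distractor. Suppose its one-step mean is not confined to a null set. Suppose also that the characteristic function of the noise decays faster than $\exp(-C|\xi|\log|\xi|)$ for every $C$, which any nondegenerate Gaussian component ensures. We prove that every square-integrable encoder with history-independent errors has a prediction that is affine in the true one-step mean, with coefficients that depend only on the distractor. The encoder need not be invertible, continuous, of the right dimension, or optimal. The decay rate is sharp.

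Maximizing the variance explained by plans then reduces to a $d\times d$ eigenvalue problem, which is the same for static, chaotic and random distractors. If plans move every direction, the width is at least $d$, and a norm penalty is small, the optimizers are exactly the isometric copies of the state, up to predetermined symmetries of the noise law. All results concern population objectives.

## 1 INTRODUCTION

Decoder-free world models learn a state by predicting its next value (Maes et al., 2026). Their known weakness is that backgrounds and clocks are easier to predict than the task (Sobal et al., 2022). Anonymous (2026) prove that no constraint on the law of the embedding removes this weakness. They propose *contingent self-prediction* (CSP), which subtracts what an old context foresees and constrains the law of the remainder. The aim is a state that no predictable distractor can corrupt.

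Two questions remain. The first is whether CSP achieves that aim. The second is whether an objective that ignores distractors also recovers the state of the world. Recovery is restrictive even without distractors: for alignment under whitening, Klindt et al. (2026) show that, within their class of additive-noise worlds, linear recovery holds only for Gaussian latents.

CSP removes distractor features that are *added* to the embedding. It does not remove features that *multiply* the signal, and such products can fill the state with copies of one coordinate. A constraint pooled over histories cannot detect them. We therefore ask that the prediction error have the same law after every history, and we leave that law unspecified.

This constraint determines the form of the encoder. Averaging over smooth noise turns any bounded feature into an entire function of the predicted state. Independence of the error makes the modulus of certain such functions constant, and a Liouville-type argument then makes their phase linear. Only a matrix and an offset remain to be learned.

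Our contributions are as follows.

- **Contingent collapse.** In a linear-Gaussian world with a static texture, every optimizer of whitened CSP keeps a single state coordinate, at every width (Theorem 1).
- **Rigidity.** Under smooth additive noise and a coverage condition, history-independent errors force an affine prediction (Theorem 2). The required smoothness has a sharp threshold (Theorem 4).
- **Recovery among arbitrary independent distractors.** Under the same conditions, we solve a plan-based objective exactly at every width. With enough width and excitation it recovers the state isometrically, including for underactuated nonlinear systems (Theorem 3). Under a uniform integrability condition, recovery is stable uniformly over distractors (Theorem 5).

## 2 Contingent Collapse Under Predictable Distractors

Observations are $o_t=\mathsf G(s_t,e_t)$. The signal $s_t$ lies in $\mathbb R^d$, the distractor $e_t$ lies in a standard Borel space, and $\mathsf G$ is an unknown measurable injection. We place the present at $t=0$, fix $\Delta\ge1$, and write

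$$h=(o_{\le0},a_{\le0}),\qquad c=(o_{\le-\Delta},a_{<-\Delta}),\qquad a=a_{-\Delta:0}$$

for the *history*, the *context* and the *plan*. We abbreviate $s=s_1$. An *encoder* is any measurable, square-integrable function $\mathbf\Psi=\mathbf\Psi(o_1)\in\mathbb R^K$. With its optimal predictor, CSP solves

$$\min\ \mathcal L(\mathbf\Psi):=\mathbb E\|\mathbf\Psi-\mathbb E[\mathbf\Psi\mid h]\|^2\quad\text{subject to}\quad \operatorname{Cov}\big(\mathbf\Psi-\mathbb E[\mathbf\Psi\mid c]\big)=I_K. \tag{1}$$

**Products with a texture fill the state.** Let $\theta$ be a per-episode texture and let $s^{(1)}$ be the most predictable signal coordinate. The features $v_1(\theta)s^{(1)},\dots,v_K(\theta)s^{(1)}$ have uncorrelated residuals whenever the $v_k$ are orthogonal. Each is as predictable as $s^{(1)}$. In the world of Theorem 1, all optimizers have this form up to an offset. For suitable parameters, the same objective recovers the whole state when the texture is absent.

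**A symmetric target law can be met with one bit.** If $v(\theta)$ has the target law, so does $v(\theta)\operatorname{sign}(s^{(1)})$. Exact Gaussianity of the residual therefore certifies only one bit of signal.

## 3 Rigid Self-Prediction

In both examples the texture reveals the direction of the next prediction error. We exclude this directly.

### 3.1 Admissible Encoders

Write $\mathbf P=\mathbb E[\mathbf\Psi\mid h]$ and $\mathbf R=\mathbf\Psi-\mathbf P$. We call $\mathbf\Psi$ *admissible* if

$$\mathbf R\ \text{ is independent of }\ h,\qquad \operatorname{Cov}(\mathbf R)\preceq I_K. \tag{2}$$

The inequality sets the scale and lets spare dimensions stay empty. We use four assumptions on the world.

- **(A) Additive noise.** We have $s=m+\varepsilon$, where $m$ is a square-integrable function of $h$, typically $m=f(s_0,a_0)$. The noise $\varepsilon$ is independent of $(h,e_1)$. Coordinates are chosen so that it has mean zero and covariance $I_d$.
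- **(N) Smooth noise.** The function $\hat p(\xi)=\mathbb E e^{i\xi\cdot\varepsilon}$ satisfies $\log|\hat p(\xi)|/(|\xi|\log|\xi|)\to-\infty$ as $|\xi|\to\infty$.
- **(C) Coverage.** The law of $m$ is not concentrated on a Lebesgue-null set.
- **(I) Independent distractor.** The process $(e_t)$ is independent of the process $(s_t,a_t)$.

Assumption (N) holds whenever the noise is the independent sum of any square-integrable vector and a nondegenerate Gaussian, however small. The learner knows neither the noise law nor $d$. We do not assume that $f$ is continuous, or that the distractor is Markov, stationary or mixing.

### 3.2 Independent Errors Force Affine Predictions

Under (A), (N), (C) and (I), every admissible encoder has the form (Theorem 2)

$$\mathbf\Psi=Ms+b+Z,\qquad \mathbb E[Z\mid h]=0,\qquad MM^\top\preceq\operatorname{Cov}(\mathbf R), \tag{3}$$

where $M$ and $b$ depend only on the distractor's past. The remainder $Z$ vanishes when the last inequality is an equality. If there is no distractor and $\hat p$ has no zeros, every admissible encoder is exactly affine in $s$.

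No objective appears in this statement. It applies to any encoder satisfying equation 2, however it was trained.

Theorem 2 also allows some coupling between signal and distractor. It replaces (C) and (I) by the following condition.

- **(C′)** There is a function $w$ of $h$ such that $e_1$ is independent of $h$ given $w$, and the law of $m$ given $w$ is almost surely not concentrated on a null set.

The coefficients are then functions of $w$. Under (C) and (I) we take $w=e_{\le0}$. The choice $w=(e_{\le0},a_{\le0},s_{\le-1})$ permits distractors that drive the signal, influence the policy, or react to actions and older states.

### 3.3 Rewarding What the Plan Decides

Among admissible encoders we maximize, for a fixed $\eta>0$,

$$J(\mathbf\Psi)=\mathbb E\big\|\mathbb E[\mathbf\Psi\mid c,a]-\mathbb E[\mathbf\Psi\mid c]\big\|^2-\eta\,\mathbb E\|\mathbf\Psi\|^2. \tag{4}$$

The first term is the contingent variance of Anonymous (2026) with the recent *frames* left out. It credits only what the actions add to the context. Define

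$$\bar s=s-\mathbb Es,\qquad \Sigma=\operatorname{Cov}(s),\qquad \Gamma=\operatorname{Cov}\big(\mathbb E[s\mid c,a]-\mathbb E[s\mid c]\big).$$

For a linear system with white actions, $\Gamma$ is the controllability Gramian. In general, $\Gamma\succ0$ says that the mean in each direction depends on the plan for some set of contexts of positive probability. The action may have fewer than $d$ coordinates.

Under the four assumptions, Theorem 3 gives

$$\max J=\sum_{k\le\min(K,d)}\max\{\lambda_k(\Gamma-\eta\Sigma),0\}, \tag{5}$$

with eigenvalues in decreasing order. The distractor does not appear in this value. If $K\ge d$ and $\eta\Sigma\prec\Gamma$, the optimizers are exactly

$$\mathbf\Psi=U\,O\,\bar s. \tag{6}$$

Here $U$ is a constant matrix with $U^\top U=I_d$. The factor $O$ takes values in the group $\mathcal G$ of orthogonal matrices that preserve the law of $\varepsilon$. It is *predetermined*: almost surely it is both a function of $e_1$ and a function of $e_{\le-\Delta}$.

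### 3.4 State and Planning

**State.** A distractor can affect equation 6 only by selecting a symmetry of the noise. If the noise has no symmetry, or the distractor has no nonconstant predetermined feature, then $O$ is constant. A single linear probe then recovers the state with $R^2=1$. For symmetric noise, a predictor that reads only the embedding and the action leaves only the symmetries of the dynamics (Corollary 1).

**Planning.** Consider a stationary world, and suppose $O$ is the same on a rollout and on its goal frame. This holds for a per-episode texture. Latent distances then equal state distances, so both give the same optimal plans.

## 4 Sharpness and Stability

We address two questions. (Q1) Is the rate in (N) needed? (Q2) Does recovery survive when the constraint holds only approximately?

### 4.1 The Threshold

Consider noise laws with a density and a zero-free $\hat p$, for which

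$$\ell=\lim_{|\xi|\to\infty}\frac{-\log|\hat p(\xi)|}{|\xi|\log|\xi|}$$

exists in $[0,\infty]$. In this class, rigidity holds in all worlds satisfying (A), (C) and (I) **if and only if** $\ell=\infty$. The same is true of equation 6.

When $\ell<\infty$, an encoder can use a noisy TV as a source of random numbers and predict a cosine of $m$ with exactly independent errors. In some worlds it outscores every isometric copy of the state (Theorem 4). The construction covers Laplace, logistic, finite-variance Student and uniform noise.

### 4.2 Approximate Independence

Let $\gamma_K$ be the standard Gaussian law on $\mathbb R^K$. We measure dependence by

$$D(\mathbf\Psi)=\mathbb E\int\Big|\mathbb E\big[e^{i\lambda\cdot\mathbf R}\mid h\big]-\mathbb E e^{i\lambda\cdot\mathbf R}\Big|^2\,\gamma_K(d\lambda). \tag{7}$$

This is a conditional analogue of the statistic in SIGReg (Balestriero & LeCun, 2025). Suppose that $D$ tends to zero, $J$ approaches its maximum, the covariance bound holds, and the squared norms are uniformly integrable. Then the encoders approach the form in equation 6, with $O$ a function of the distractor's past (Theorem 5). The distractor may change along the sequence.

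### 4.3 Discussion

The two parts of the method have separate roles. Independence of the error fixes the coordinates up to an affine map. The plan term selects which coordinates to keep.

**Limitations.** We give no finite-sample bound, optimization guarantee or stability rate. Independence is required against the raw history. Assumption (A) excludes noise-free coordinates, angles and general state-dependent noise. Theorem 3 needs a logging policy that ignores the distractor. Theorem 4 limits this particular method and does not rule out other methods for rough noise.

## 5 Related Work

**What self-predictive models identify.** Klindt et al. (2026) prove orthogonal recovery in Gaussian worlds at matched dimension. Zhang et al. (2026) extend this to linear-Gaussian control under spectral separation, and Nicollier et al. (2026) to other latent geometries. Nonlinear dynamics with Gaussian noise can be identified by contrastive learning (González Laiz et al., 2024) or by entropy-based objectives (Mikulasch & Zenke, 2026a). Liu et al. (2026) obtain componentwise recovery for smooth encoders when actions vary the mechanisms enough. Independent innovations have also been used to identify invertible encoders (Morioka et al., 2021; *Visibility Patterns*, 2026). Theorem 2 assumes neither invertibility nor an information-preserving objective. This matters because an encoder that discards a distractor cannot be invertible.

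**Distractors.** Multi-step inverse models remove exogenous noise from finite, deterministic or nearly deterministic latent systems (Efroni et al., 2021; Lamb et al., 2022). Our plan term uses the same fact that actions carry no information about the distractor. Mikulasch & Zenke (2026b) identify stochastic signals under nuisance, with affine recovery for Gaussian dynamics. The products in Theorem 1 are the ones familiar from slow feature analysis (Sprekeler et al., 2014). Maximizing spread under a local bound goes back to Weinberger & Saul (2006).

**Comparison of location families.** If a Markov kernel carries one location family to another with the *same* parameter, the second noise law is a convolution of the first. This theorem is due to Boll (see Torgersen, 1991), and the matrix inequality in equation 3 is its second-moment form. Our new step is that an *unknown* change of parameter must be affine, together with the threshold for this. Nabeya & Kariya (1986) prove affinity for bijections that preserve normality. The construction in Theorem 4 deconvolves a target family, as do the reductions of Lou et al. (2024).

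## 6 Conclusion

Whitening a residual leaves room for a distractor to multiply the signal. Under smooth additive noise and coverage, making the residual independent of the history leaves only affine predictions. Given enough width and excitation, rewarding what plans decide then recovers the state among all independent distractors. The remaining ambiguity is a fixed isometry and a predetermined symmetry of the noise.

## Reproducibility statement

This paper contains no experiments. Appendix A gives all statements and proofs.

## A THEORETICAL RESULTS

Write $\mathcal Nu(m)=\mathbb E\,u(m+\varepsilon)$. The letter $C$ denotes constants that may change from line to line. We use three classical facts (Boas, 1954; Rudin, 1991).

- **(Uniqueness)** An entire function on $\mathbb C^d$ that vanishes on a subset of $\mathbb R^d$ of positive measure is zero.
- **(Bernstein)** A bounded function $F$ on $\mathbb R^d$ with spectrum in the ball of radius $r$ extends to an entire function with $|F(x+iy)|\le e^{r|y|}\|F\|_\infty$. An entire function on $\mathbb C$ of exponential type at most $\kappa$ that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|F'|\le\kappa\sup_{\mathbb R}|F|$.
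- **(Wiener)** If $\varepsilon$ has a density, $\hat p$ has no zeros, $u$ is bounded and $\mathcal Nu=0$, then $u=0$ a.e.

### Theorem 1: A static texture collapses the contingent state

Let $d\ge2$ and $s_{t+1}=\operatorname{diag}(\beta)a_t+\varepsilon_{t+1}$, with independent standard Gaussian actions and noises and $\beta_1>\beta_2\ge\dots\ge\beta_d>0$. Let $e_t=\theta$ be an independent uniform variable on $[0,1]$. Put $\rho_j=\beta_j/\sqrt{1+\beta_j^2}$.

(i) For every $K$, problem 1 has minimizers, and each has the form $b(\theta)+v(\theta)s^{(1)}$.

(ii) Without the texture, if $K=d$ and $\rho_d>\rho_1^2$, every minimizer is an invertible affine function of $s$.

(iii) Replace whitening by the requirement that $\mathbf\Psi-\mathbb E[\mathbf\Psi\mid c]$ have a given symmetric law with covariance $I_K$. With the texture, the loss $\mathcal L_0=\frac{2K}{\pi}\arccos(\rho_1^2)$ is attainable. Every encoder with loss at most $\mathcal L_0$ satisfies
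$$\mathbb E\big\|\mathbf\Psi-\mathbb E[\mathbf\Psi\mid\theta,s^{(1)}]\big\|^2\le\mathcal L_0/(1-\rho_2^2),$$
which tends to zero as $\beta_1\to\infty$.

*Proof.* Let $x$ be $s$ with standardized coordinates. Expand $\mathbf\Psi=\sum_\alpha v_\alpha(\theta)H_\alpha(x)$ in orthonormal Hermite polynomials. Then $\mathbb E[\mathbf\Psi\mid c]=v_0(\theta)$, and Mehler's formula gives $\mathbb E[H_\alpha(x)\mid h]=\rho^\alpha H_\alpha(a_0)$. Hence

$$\mathcal L=\sum_{\alpha\ne0}(1-\rho^{2\alpha})\,\mathbb E\|v_\alpha\|^2, \tag{8}$$

and whitening reads $\sum_{\alpha\ne0}\mathbb E\,v_\alpha v_\alpha^\top=I_K$.

(i) The smallest weight in equation 8 belongs to $\alpha=(1,0,\dots,0)$ alone. Whitening can be met with this index alone, by taking $K$ orthonormal functions of $\theta$.

(ii) The $v_\alpha$ are now constant, so whitening gives $\|v_\alpha\|\le1$ and $\sum_{\alpha\neq0}\|v_\alpha\|^2=d$. The $d$ indices of degree one have strictly smaller weights than all others. A minimizer therefore uses exactly these, with orthonormal coefficients.

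(iii) Take $\mathbf\Psi=v(\theta)\operatorname{sign}(s^{(1)})$, where $v(\theta)$ has the target law. Two draws of $s^{(1)}$ with the same action have correlation $\rho_1^2$, so their signs have correlation $\frac2\pi\arcsin(\rho_1^2)$. This gives the loss $\mathcal L_0$. Every index in equation 8 that involves another coordinate has weight at least $1-\rho_2^2$. □

### Lemma 1: Smooth noise gives entire functions of controlled growth

Assume (N) and $\mathbb E\|\varepsilon\|^2<\infty$. For every measurable $u$ with $|u|\le1$, the function $F=\mathcal Nu$ extends to an entire function on $\mathbb C^d$. For every $\kappa>0$,

$$\log|F(x+iy)|\le C_\kappa e^{\kappa|y|}\qquad(x,y\in\mathbb R^d). \tag{9}$$

*Proof.* Since $\hat p$ is integrable, $\varepsilon$ has a density $p$. Choose a smooth $\chi$ that equals $1$ on the unit ball and is supported in the ball of radius $2$. Define $p_j$ by $\hat p_0=\chi\hat p$ and
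$$\hat p_j(\xi)=\big(\chi(2^{-j}\xi)-\chi(2^{1-j}\xi)\big)\hat p(\xi),\qquad j\ge1.$$
Then $\sum_jp_j=p$ in $L^1$. For $j\ge1$, the spectrum of $p_j$ lies in $2^{j-1}\le|\xi|\le2^{j+1}$.

Each $p_j$ is the convolution of $p$ with a kernel whose absolute moments of orders $0$ and $2$ are bounded uniformly in $j$. So $\int|x|^2|p_j|\le C$. Splitting the integral at radius $r$ gives
$$\|p_j\|_1\le Cr^{d/2}\|p_j\|_2+Cr^{-2}.$$
Optimizing over $r$ gives $\|p_j\|_1\le C\|p_j\|_2^{4/(d+4)}$. By Plancherel and (N), for every $L>0$ we have $\|p_j\|_1\le C_L\exp(-Lj2^j)$.

Apply (Bernstein) to $F_j(m)=\int u(m+x)p_j(x)\,dx$. The series $F=\sum_jF_j$ converges locally uniformly on $\mathbb C^d$, and

$$|F(x+iy)|\le C_L\sum_{j\ge0}\exp\big(2^j(2|y|-Lj)\big).$$

The terms with $Lj\ge2|y|+1$ have a bounded sum. There are at most $1+(2|y|+1)/L$ other terms, each at most $\exp\big(2|y|\,2^{(2|y|+1)/L}\big)$. Taking $L=2/\kappa$ gives equation 9. □

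### Lemma 2: Constant modulus forces linear phase

Let $F$ be entire and satisfy equation 9 for every $\kappa>0$. Suppose $|F|=r>0$ on a subset of $\mathbb R^d$ of positive measure. Then $F(z)=F(0)e^{i\alpha\cdot z}$ for some $\alpha\in\mathbb R^d$.

*Proof.* By (Uniqueness), $F(z)\overline{F(\bar z)}=r^2$ on $\mathbb C^d$. So $F$ has no zeros, and $F=re^{i\phi}$ with $\phi$ entire and real on $\mathbb R^d$. Equation 9 bounds $-\operatorname{Im}\phi$ from above. Since $\operatorname{Im}\phi(\bar z)=-\operatorname{Im}\phi(z)$, we obtain $|\operatorname{Im}\phi(x+iy)|\le C_\kappa e^{\kappa|y|}$.

Fix $x\in\mathbb R^d$ and a real unit vector $v$, and put $\varphi(\zeta)=\phi(x+\zeta v)$. The gradient estimate for harmonic functions gives

$$|\varphi'(\zeta)|\le2\sup_{|\zeta'-\zeta|\le1}|\operatorname{Im}\varphi(\zeta')|\le C_\kappa e^{\kappa|\operatorname{Im}\zeta|}.$$

Thus $\varphi'$ is bounded on $\mathbb R$ and has exponential type at most $\kappa$. By (Bernstein), $\sup_{\mathbb R}|\varphi''|\le\kappa\sup_{\mathbb R}|\varphi'|$. Letting $\kappa\to0$ gives $\varphi''=0$. Hence the Hessian of $\phi$ vanishes. □

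### Theorem 2: Rigidity

Assume (A), (N) and (C′). Let $\mathbf\Psi$ be an encoder whose error $\mathbf R$ is independent of $h$, and put $V=\operatorname{Cov}(\mathbf R)$. There are measurable functions $M=M(w)\in\mathbb R^{K\times d}$ and $b=b(w)\in\mathbb R^K$ such that, almost surely:

(i) $\mathbf P=Mm+b$.

(ii) $MM^\top\preceq V$. On the event $MM^\top=V$, the remainder $Z=\mathbf\Psi-Ms-b$ vanishes.

(iii) If $\hat p$ has no zeros, $Z$ is independent of $(h,s)$ given $w$. In particular, $Z=0$ when there is no distractor.

*Proof.* **Step 1 (reduction to a kernel).** Write $\mathbf\Psi=\psi(s,e_1)$, and let $Q$ be the law of $\mathbf R$. For $x\in\mathbb R^d$, let $Y_x$ have the law of $\psi(x,e_1)$ given $w$.

By (A) and (C′), the law of $\mathbf\Psi$ given $h$ is that of $Y_{m+\varepsilon}$. It depends only on $(w,m)$, so $\mathbf P=g_w(m)$. By independence of $\mathbf R$ and Fubini, for almost every $w$ there is a Borel set $\Omega$ of full conditional probability on which $Y_{m+\varepsilon}-g_w(m)$ has law $Q$. By (C′), $\Omega$ has positive Lebesgue measure.

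Fix such a $w$ and write $g=g_w$. Put $u_\lambda(x)=\mathbb Ee^{i\lambda\cdot Y_x}$ and $F_\lambda=\mathcal Nu_\lambda$. Then

$$F_\lambda(m)=\hat Q(\lambda)\,e^{i\lambda\cdot g(m)}\qquad(m\in\Omega,\ \lambda\in\mathbb R^K). \tag{10}$$

**Step 2 (claim (i)).** Let $B$ be a ball around $0$ on which $\hat Q\ne0$, and fix $m_0\in\Omega$. For $\lambda\in B$, the modulus of $F_\lambda$ is a positive constant on $\Omega$. Lemmas 1 and 2 give
$$F_\lambda(m_0+x)=F_\lambda(m_0)\,e^{i\alpha(\lambda)\cdot x}.$$
For every $x$, the ratio $F_\lambda(m_0+x)/F_\lambda(m_0)$ is continuous in $\lambda$. By Lévy's continuity theorem, applied to point masses, $\alpha$ is continuous. Also $\alpha(0)=0$.

For $m\in\Omega$, equation 10 now gives
$$\lambda\cdot(g(m)-g(m_0))-\alpha(\lambda)\cdot(m-m_0)\in2\pi\mathbb Z.$$
The left side is continuous on $B$ and vanishes at $\lambda=0$, so it is zero throughout. Taking $\lambda$ along each coordinate axis shows that $g(m)=Mm+b$ on $\Omega$.

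The conditional law of $m$ does not lie in a hyperplane. So $(M,b)$ are the unique least-squares coefficients of $\mathbf P$ on $m$ given $w$, and they are measurable.

**Step 3 (extension).** For every $\lambda$, both $F_\lambda(m)$ and $\hat Q(\lambda)e^{i\lambda\cdot(Mm+b)}$ are entire in $m$. By (Uniqueness),

$$Y_{m+\varepsilon}-Mm-b\ \text{ has law }Q\quad\text{for every }m\in\mathbb R^d. \tag{11}$$

**Step 4 (claim (ii)).** Fix $v\in\mathbb R^K$. Let $\mu_1(x)$ and $\mu_2(x)$ be the first two moments of $v\cdot(Y_x-Mx-b)$. By equation 11, $\mathcal N\mu_2\le2v^\top Vv+2\|M^\top v\|^2$ and $\mathcal N\mu_1=0$ everywhere. Taking second moments in equation 11 gives

$$v^\top Vv=\|M^\top v\|^2+2\,\mathbb E\big[(v^\top M\varepsilon)\,\mu_1(m+\varepsilon)\big]+\mathcal N\mu_2(m).$$

Replace $m$ by $m+\varepsilon'$, where $\varepsilon'$ is an independent copy of $\varepsilon$, and average. The middle term is absolutely integrable by Cauchy–Schwarz. Integrating over $\varepsilon'$ first shows that it vanishes, because $\mathcal N\mu_1=0$. Therefore

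$$v^\top(V-MM^\top)v=\mathcal N^2\mu_2(m)\ge0\quad\text{for every }m.$$

If the left side is zero, integrating over $m$ gives $\int\mu_2=0$. Since $s$ has a density given $h$, it follows that $v\cdot Z=0$ almost surely.

**Step 5 (claim (iii)).** By equation 11, the bounded function
$$u_\lambda(x)-e^{i\lambda\cdot(Mx+b)}\,\hat Q(\lambda)/\hat p(M^\top\lambda)$$
is annihilated by $\mathcal N$. By (Wiener) it vanishes a.e. Using rational $\lambda$ and continuity, the law of $Y_x-Mx-b$ is the same for almost every $x$. Without a distractor this law is a point mass, and its mean is zero. □

### Theorem 3: Recovery among arbitrary independent distractors

Assume (A), (N), (C) and (I). Let $\eta>0$ and $K\ge1$.

(i) The maximum $J^*$ of $J$ over admissible encoders is attained and is given by equation 5. Every maximizer is $M\bar s$ for a contraction $M$ that depends only on the distractor. If $\Gamma\succ0$, then $M$ is predetermined.

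(ii) If $K\ge d$ and $\eta\Sigma\prec\Gamma$, the maximizers are exactly the encoders $UO\bar s$, where $U^\top U=I_d$ is constant and $O\in\mathcal G$ is predetermined.

*Proof.* Apply Theorem 2 with $w=e_{\le0}$. After changing $b$, we have $\mathbf P=M(m-\mathbb Em)+b$ and $MM^\top\preceq V\preceq I_K$. Put $\bar M=\mathbb E[M\mid e_{\le-\Delta}]$. By (I),

$$\mathbb E[\mathbf\Psi\mid c,a]-\mathbb E[\mathbf\Psi\mid c]=\bar M\big(\mathbb E[s\mid c,a]-\mathbb E[s\mid c]\big),$$

and the two factors are independent. The first term of $J$ is therefore $\mathbb E\operatorname{tr}(\bar M\Gamma\bar M^\top)$. Also $\operatorname{Cov}(m)=\Sigma-I_d$, so
$$\mathbb E\|\mathbf\Psi\|^2=\mathbb E\operatorname{tr}\big(M(\Sigma-I_d)M^\top\big)+\mathbb E\|b\|^2+\operatorname{tr}V.$$
Combining these gives

$$J=\mathbb E\operatorname{tr}\big(M(\Gamma-\eta\Sigma)M^\top\big)-\mathbb E\big\|(M-\bar M)\Gamma^{1/2}\big\|_F^2-\eta\,\mathbb E\|b\|^2-\eta\,\mathbb E\operatorname{tr}(V-MM^\top). \tag{12}$$

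**Claim (i).** The three subtracted terms are nonnegative. In an eigenbasis of $\Gamma-\eta\Sigma$, the diagonal entries of $M^\top M$ lie in $[0,1]$ and sum to at most $K$. So the first term is at most the right side of equation 5. Equality holds for the admissible encoder $M\bar s$ whose nonzero rows are leading orthonormal eigenvectors with positive eigenvalues.

At a maximizer the subtracted terms vanish. Thus $b=0$ and $MM^\top=V$, and Theorem 2(ii) gives $\mathbf\Psi=M\bar s$.

Conditioning $\mathbf\Psi\bar s^\top$ on the whole distractor path gives $M\Sigma$. Since $\mathbf\Psi=\psi(s,e_1)$, this conditional expectation is a function of $e_1$, and hence so is $M$. If $\Gamma\succ0$, then also $M=\bar M$, so $M$ is predetermined.

**Claim (ii).** Now $\Gamma-\eta\Sigma\succ0$ and $J^*=\operatorname{tr}(\Gamma-\eta\Sigma)$. Equality forces $M^\top M=I_d$. The error is $M\varepsilon$, so for almost every value of $M$ the vector $M\varepsilon$ has the same law $Q$.

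Let $U$ be one such value. Then $MM^\top=V=UU^\top$, so $M=UO$ with $O=U^\top M$ orthogonal. Moreover $O\varepsilon$ has the law of $\varepsilon$, so $O\in\mathcal G$.

Conversely, each $UO\bar s$ is a function of the frame $o_1$. Its error has the law of $U\varepsilon$ after every history, and it attains $J^*$ by equation 12. □

### Corollary 1: A latent predictor removes the remaining ambiguity

In Theorem 3(ii), suppose the world is stationary and centered, with $m=f(s_0,a_0)$. Suppose the law of $(s_0,a_0)$ has the same null sets as Lebesgue measure times a measure on actions. Suppose finally that $(I_d,I_d)$ is the only pair $(A,B)\in\mathcal G^2$ with $f(Ax,a_0)=Bf(x,a_0)$ a.e.

Then every maximizer whose prediction $\mathbf P$ is a function of $(\mathbf\Psi(o_0),a_0)$ has constant $O$.

*Proof.* By stationarity, $\mathbf\Psi(o_t)=UO_ts_t$. Write $\mathbf P=P(\mathbf\Psi(o_0),a_0)$. By (I), for almost every value $(A,B)$ of $(O_0,O_1)$,
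$$U^\top P(Uz,a_0)=Bf(A^\top z,a_0)\quad\text{for almost every }(z,a_0).$$
Comparing two such values gives $f(A'^\top Ax,a_0)=B'^\top Bf(x,a_0)$ a.e. Hence $(A,B)=(A',B')$. □

### Theorem 4: The threshold is sharp

Let $\varepsilon$ have a density, mean zero and covariance $I_d$. Suppose that for some $\omega\ne0$ and $c_0>0$,

$$|\hat p(n\omega)|\ge(c_0/n)^n\qquad\text{for all }n\ge1. \tag{13}$$

Let $(e_t)$ be an independent i.i.d. uniform distractor.

(i) There are $\tau>0$ and a scalar encoder that is admissible in every world satisfying (A) with this noise and distractor, and that has $\mathbf P=\tau\cos(\omega\cdot m)$.

(ii) For every $\Delta\ge1$ there is a world satisfying (A), (C), (I) and $\Gamma\succ0$ with the following property. For all $K\ge d$ and all $\eta>0$ with $\eta\Sigma\prec\Gamma$, this encoder, padded with zeros, has larger $J$ than every encoder in equation 6.

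Equation 13 holds whenever $\hat p$ has no zeros and $\ell<\infty$: take $|\omega|=1/(\ell+1)$ and $c_0$ small. For uniform noise on $[-\sqrt3,\sqrt3]$, take $\sqrt3\,\omega=\pi\sqrt2$. Then $|\hat p(n\omega)|\ge1/(Cn^2)$, because $\sqrt2$ is badly approximable.

*Proof.* **Step 1 (an error law).** Let $k$ and $W$ be the probability densities proportional to $(\sin t/t)^6$ and $(1+t^2)^{-2}$. Put $q=k*W$. This density is symmetric and has finite variance $\sigma^2$.

We have $|k(t+iv)|\le Ce^{6|v|}(1+|t|)^{-6}$ and $W(y-t)\le C(1+|t|)^4W(y)$. So $q$ is entire, and for real $y$,

$$|q(y+\zeta)|\le Ce^{10|\zeta|}W(y)\quad(\zeta\in\mathbb C),\qquad q(y+t)\ge W(y)/C\quad(-1\le t\le1).$$

**Step 2 (claim (i)).** For $0<\kappa<1/10$, expand
$$q(y-\kappa\cos\varphi)=\sum_{n\in\mathbb Z}q_n(y)e^{in\varphi}.$$
Then $q_0\ge W/C$. For $n\ne0$, shift the contour in the integral for $q_n$ to $\operatorname{Im}\varphi=-t\operatorname{sign}(n)$, where $e^t=|n|/(10\kappa)$. There $|\cos\varphi|\le e^t$, so
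$$|q_n(y)|\le C\,W(y)\,(10e\kappa/|n|)^{|n|}.$$
Define

$$\pi(y\mid x)=\sum_{n\in\mathbb Z}\frac{q_n(y)}{\hat p(n\omega)}\,e^{in\omega\cdot x}.$$

This is real by conjugate symmetry. By equation 13, the terms with $n\ne0$ have total modulus at most $CW(y)\sum_{n\ge1}(10e\kappa/c_0)^n$. For small $\kappa$ this is less than $q_0(y)$. Since $\int q_n=\mathbf 1\{n=0\}$, each $\pi(\cdot\mid x)$ is a probability density. Averaging term by term gives
$$\mathbb E\,\pi(y\mid m+\varepsilon)=q\big(y-\kappa\cos(\omega\cdot m)\big).$$
Let $\sigma\mathbf\Psi$ be the $e_1$-quantile of $\pi(\cdot\mid s)$. Then $\mathbf\Psi$ is admissible, with $\tau=\kappa/\sigma$ and $\mathbb E\mathbf\Psi^2\le1+\tau^2$.

**Step 3 (claim (ii)).** Start from $s_{-\Delta}=0$, with i.i.d. noise and i.i.d. actions uniform on $[0,1]^d$. For a large $\nu$, put
$$f(x,a_0)=\big(\gamma+\sin(\nu x^{(1)})\big)a_0,\qquad\gamma=2|\hat p(\nu,0,\dots,0)|+1/\nu.$$
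The law of $m$ has a density, so (C) holds. By the Riemann–Lebesgue lemma, $\gamma\to0$ as $\nu\to\infty$.

We have $\mathbb E[s\mid c,a]=(\gamma+\beta)a_0$, where $\beta$ does not depend on $a_0$ and $|\beta|\le\gamma/2$. Thus $\Gamma\succeq\gamma^2I_d/48$ and $\operatorname{tr}\Gamma\le3d\gamma^2$. The encoders in equation 6 score at most $3d\gamma^2$. Since $\Sigma\succeq I_d$, also $\eta\le3d\gamma^2$.

Given $s_{-1}$ and the actions, the $j$-th Fourier coefficient of the phase $\nu s_0^{(1)}$ has modulus $|\hat p(j\nu,0,\dots,0)|$. So the phase equidistributes modulo $2\pi$ as $\nu\to\infty$, uniformly in the conditioning. Consequently
$$\mathbb E[\mathbf\Psi\mid c,a]\longrightarrow\tau\mathcal J_0(\omega\cdot a_0)$$
uniformly, where $\mathcal J_0$ is the Bessel function. Hence $J(\mathbf\Psi)\to\tau^2\operatorname{Var}\mathcal J_0(\omega\cdot a_0)>0$, uniformly over the allowed $\eta$. Any sufficiently large $\nu$ proves the claim. □

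### Lemma 3: A distractor supplies only random numbers

Assume (I). Let $\mathsf k$ be the conditional law of $(s,\mathbf\Psi)$ given $w=e_{\le0}$. Regard each value of $\mathsf k$ as an encoder of $s$ that uses fresh independent randomness. Then $J(\mathbf\Psi)\le\mathbb E\,J(\mathsf k)$.

*Proof.* Let $c_s$ be the signal and action part of the context, and put
$$X=\mathbb E[\mathbf\Psi\mid c_s,a,w]-\mathbb E[\mathbf\Psi\mid c_s,w].$$
By (I), the first term of $J(\mathsf k)$ is $\mathbb E[\|X\|^2\mid w]$. Also by (I),
$$\mathbb E[X\mid c,a]=\mathbb E[\mathbf\Psi\mid c,a]-\mathbb E[\mathbf\Psi\mid c].$$
Jensen's inequality compares the first terms. The norm penalties agree on average. □

### Theorem 5: Stability, uniformly over distractors

Fix a signal process, $K$ and $\eta$ as in Theorem 3(ii). For each $n$, let $\mathbf\Psi_n$ be an encoder in a world with this signal and its own independent distractor. Suppose that the variables $\|\mathbf\Psi_n\|^2$ are uniformly integrable and that

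$$\operatorname{Cov}(\mathbf R_n)\preceq I_K,\qquad D(\mathbf\Psi_n)\to0,\qquad\liminf_nJ(\mathbf\Psi_n)\ge J^*.$$

Then there are constant isometries $U_n$, and $\mathcal G$-valued functions $O_n$ of the distractor's past, with $\mathbb E\|\mathbf\Psi_n-U_nO_n\bar s\|^2\to0$.

*Proof.* Let $\mathcal K$ be the space of square-integrable laws of pairs $(s,Y)\in\mathbb R^d\times\mathbb R^K$ with the given first marginal. It is Polish under the 2-Wasserstein distance. Each $k\in\mathcal K$ is an encoder in the world with an i.i.d. uniform distractor. Put $g_k(m)=\mathbb E_k[Y\mid m]$. Let $D(k,Q)$ be equation 7 for this encoder, with $\mathbb Ee^{i\lambda\cdot\mathbf R}$ replaced by $\hat Q(\lambda)$.

**Step 1 (continuity).** Let $p_s$ be the density of $s$. For almost every $m$, the weight $W_m(x)=p(x-m)/p_s(x)$ is integrable under the law of $s$, and
$$\mathbb E_k[\varphi(Y)\mid m]=\int W_m(x)\varphi(y)\,k(dx,dy).$$
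For bounded continuous $\varphi$, the right side is continuous in $k$. To see this, approximate $W_m$ in $L^1$ by bounded continuous functions and use that the first marginal is fixed.

By bounded convergence and truncation of $Y$, the map $k\mapsto g_k$ is continuous into $L^2$ of the law of $m$. Hence $J(k)$ is continuous. The function $D(k,Q)$ is bounded and jointly continuous, with the weak topology on $Q$.

**Step 2 (a limit).** Let $\mathsf k_n$ be the random element of $\mathcal K$ given by Lemma 3, and let $Q_n$ be the law of $\mathbf R_n$. Then $D(\mathbf\Psi_n)=\mathbb E\,D(\mathsf k_n,Q_n)$.

By uniform integrability, there is a convex, increasing, superlinear $\Theta\ge0$ with $\sup_n\mathbb E\,\Theta(\|\mathbf\Psi_n\|^2)<\infty$. The sublevel sets of $k\mapsto\mathbb E_k\Theta(\|Y\|^2)$ are compact in $\mathcal K$. By Markov's inequality, $(\mathsf k_n)$ is tight. By Jensen's inequality, the variables $\mathbb E_{\mathsf k_n}\|Y\|^2$ are uniformly integrable.

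Every subsequence therefore has a further subsequence along which $\mathsf k_n\to\mathsf k$ in law and $Q_n\to Q$ weakly. By Fatou's lemma, the second-moment matrix of $Q$ is at most $I_K$.

**Step 3 (identification).** Step 1 gives $\mathbb E\,D(\mathsf k,Q)=0$. So $\mathsf k$ is almost surely admissible with error law $Q$, and $J(\mathsf k)\le J^*$. We have $|J(k)|\le(1+\eta)\mathbb E_k\|Y\|^2$, so uniform integrability and Lemma 3 give
$$\mathbb E\,J(\mathsf k)=\lim_n\mathbb E\,J(\mathsf k_n)\ge J^*.$$
Thus $\mathsf k$ is almost surely a maximizer.

An i.i.d. distractor has no nonconstant predetermined feature. By Theorem 3(ii), under $\mathsf k$ we have $Y=M_{\mathsf k}\bar s$ for an isometry $M_{\mathsf k}$, and $M_{\mathsf k}\varepsilon$ has law $Q$. As in that proof, $M_{\mathsf k}\in U\mathcal G$ for one fixed isometry $U$.

The group $\mathcal G$ is compact, so $r(k)=\min_{O\in\mathcal G}\mathbb E_k\|Y-UO\bar s\|^2$ is continuous. It vanishes at $\mathsf k$ and is at most $2\mathbb E_k\|Y\|^2+2\operatorname{tr}\Sigma$. Hence $\mathbb E\,r(\mathsf k_n)\to0$ along the subsequence, and a measurable choice of minimizer gives $O_n$. Since the original subsequence was arbitrary, the infimum of $\mathbb E\|\mathbf\Psi_n-UO\bar s\|^2$ over the allowed $U$ and $O$ tends to zero along the whole sequence. □
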